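\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\R{\mathbb R}\def\F{\mathbb F}\def\Q{\mathbb Q}\def\bL{\mathbb L}
\def\sA{\mathscr A}\def\sB{\mathscr B}\def\sC{\mathscr C}\def\sD{\mathscr D}
\def\sG{\mathscr G}\def\sQ{\mathscr Q}\def\sR{\mathscr R}\def\sX{\mathscr X}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bD{\mathbf D}
\def\bE{\mathbf E}\def\bF{\mathbf F}\def\bM{\mathbf M}\def\bN{\mathbf N}
\def\cB{\mathcal B}\def\cF{\mathcal F}\def\cO{\mathcal O}\def\cV{\mathcal V}
\def\sk{\mathsf k}\def\sS{\mathsf s}\def\wt{\widetilde}\def\hP{\widehat P}
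\def\ran{\operatorname{ran}}

\begin{document}

\title{\bf None, one or all: open-loop equilibrium controls in time inconsistent mean-field stochastic linear quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper describes the set of open-loop equilibrium controls of uniformly convex linear quadratic problems for conditional mean-field SDEs with deterministic coefficients and one Brownian motion. Solvability of Riccati equations is not assumed. For generic real analytic coefficients, in all dimensions, one of three things happens at each initial time. Either almost no initial state has an equilibrium; or every initial state has one, and all equilibria follow a single feedback law on an initial interval; or the contribution of the control to the diffusion can be prescribed arbitrarily on an initial interval, away from finitely many times. If every initial pair has an equilibrium, one critical time separates this complete indeterminacy from global uniqueness. For horizons $T>1/2$, each of the three behaviours occurs on an open set of data. In an explicit scalar problem with constant coefficients and positive weights, every control on $[0,t']$ with $t'<T-\frac15\ln6$ extends to an equilibrium.
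\end{abstract}

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion on a complete probability space, let $\F=\{\cF_t\}$ be its augmented natural filtration, and write $\E_t=\E[\,\cdot\,|\cF_t]$. For $t\in[0,T)$, consider the $\R^n$-valued conditional mean-field SDE on $[t,T]$
\begin{equation}\label{state}
dX=[AX+\wt A\E_tX+Bu+\wt B\E_tu+b]ds+[CX+\wt C\E_tX+Du+\wt D\E_tu+\sigma]dW(s),
\end{equation}
with an $\R^m$-valued control $u$, and the cost functional
\begin{equation}\label{cost}
\begin{aligned}
J(u;t,X(t))=\frac12\E_t\Big\{&\int_t^T\big[\langle QX,X\rangle+\langle\wt Q\E_tX,\E_tX\rangle+\langle Ru,u\rangle+\langle\wt R\E_tu,\E_tu\rangle\big]ds\\
&+\langle GX(T),X(T)\rangle+\langle\wt G\E_tX(T),\E_tX(T)\rangle\Big\}+\langle\gamma_1X(t)+\gamma_2,\E_tX(T)\rangle .
\end{aligned}
\end{equation}

\noindent{\bf Problem (LQ).} Given $(t,X(t))$, minimize \eqref{cost} subject to \eqref{state}.

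\medskip
A minimizer chosen at one time generally ceases to be optimal later, so one looks for equilibrium controls. Open-loop equilibria were introduced by Hu, Jin and Zhou \cite{HJZ1}. They proved uniqueness for a scalar state with deterministic coefficients, provided that the associated Riccati system is solvable \cite{HJZ2}. Yong \cite{Yong} derived a nonsymmetric Riccati system in higher dimension and pointed out the difficulty of its well-posedness. Necessary and sufficient equilibrium conditions are given in \cite{Wang2}, and in \cite{NZK} for discrete time. Wang \cite{Wang} defined and characterized open-loop equilibria for the model \eqref{state}--\eqref{cost}. He proved uniqueness under two hypotheses: a closed-loop representation exists, and the matrix
\[
K=(R+\wt R)+(D+\wt D)^\top P(D+\wt D),
\]
built from the Riccati solution $P$, is uniformly positive definite.

These uniqueness theorems say nothing once $K$ degenerates, and convexity does not prevent degeneration. Hu, Jin and Zhou \cite{HJZ2} regard uniqueness as a test of whether the notion of equilibrium is appropriate. So it matters how many equilibria there are in general. Consider the scalar problem
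\begin{equation}\label{example}
\begin{aligned}
&dX=[-3X+3\E_tX+6u-5\E_tu]ds+[3\E_tX+u]dW(s),\\
&J=\frac12\E_t\Big\{\int_t^T[6X^2+5(\E_tX)^2+u^2]ds+X(T)^2\Big\}.
\end{aligned}
\end{equation}
Feedback with the constant gain $-2$ gives an equilibrium for every horizon. It is the only one if $T\le\frac15\ln6$. For larger $T$, however, \emph{every} square integrable adapted control on $[0,t']$, with $t'<T-\frac15\ln6$, is the beginning of an equilibrium. We show that this is one of only three generic behaviours.

\begin{itemize}
\item For generic analytic coefficients and all $n,m$, a trichotomy holds at every initial time (Theorem \ref{main}). Either almost no initial state has an equilibrium, or equilibria exist for all states and follow one feedback law on an initial interval, or the problem is \emph{free} on an initial interval. For $m\le n$, free means that the control can be prescribed arbitrarily there, away from finitely many times.
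\item If in addition every initial pair has an equilibrium, there is a critical time $\tau\in[0,T)$. The equilibrium is unique for initial times $t\ge\tau$, and the problem is free before $\tau$.
\item For all $n,m$ and $T>1/2$, nonexistence, uniqueness and freedom each occur on a nonempty $C^1$-open set of data with positive definite weights and deterministic $b,\sigma$ (Theorem \ref{robust}). For $n=m=1$, the open set of free problems contains problems with constant coefficients.
\end{itemize}

Multiple solutions are known in other settings, for example in discrete time with non-exponential discounting \cite{VW} and for generalized Riccati equations \cite[Example 6.2]{SY}. To our knowledge, neither the trichotomy nor the free regime has been established before.

Several ideas in the proofs are borrowed. Treating a forward-backward SDE as a problem of steering to a target goes back to Ma and Yong \cite{MY}; see also Peng \cite{Peng} on exact controllability. Lemma \ref{analytic} is a variant of Sussmann's weak regularity theorem \cite{Sus}. Counting inputs by transcendence degree follows Fliess \cite{Fl}, and the genericity argument is in the spirit of Gauthier and Kupka \cite{GK}. The singularity in Section 4 is a folded node in the sense of canard theory \cite{SW}.

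Section 2 contains the definitions and the characterization from \cite{Wang}. Section 3 proves the trichotomy. Section 4 proves that the three behaviours are robust, and Section 5 lists what remains open.

\section{Preliminaries}

We use the usual spaces $L^2_{\cF_t}$ and $L^2_\F(t,T)$, and we put $\sA=A+\wt A$. The sums $\sB,\sC,\sD,\sQ,\sR,\sG$ are defined in the same way. The following hypothesis is assumed throughout. It makes $J$ uniformly convex in $u$.

\medskip\noindent{\bf (H1)} The matrix coefficients are deterministic and continuous. The weights are symmetric, with $Q,\sQ,G,\sG\ge0$ and $R,\sR>0$. Moreover, $b,\sigma\in L^2_\F(0,T;\R^n)$, $\gamma_1\in\R$ and $\gamma_2\in\R^n$.

\begin{definition}[\cite{Wang}]
Let $(t,x)\in[0,T)\times\R^n$ and $u\in L^2_\F(t,T;\R^m)$, and let $\sX$ solve
\[
d\sX=(\sA\sX+\sB u+b)ds+(\sC\sX+\sD u+\sigma)dW(s),\qquad \sX(t)=x .
\]
The control $u$ is an (open-loop) \emph{equilibrium} for $(t,x)$ if, for all $s\in[t,T)$ and $v\in L^2_{\cF_s}$,
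\[
\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\big[J(u+v1_{[s,s+\varepsilon)};s,\sX(s))-J(u;s,\sX(s))\big]\ge0 .
\]
A \emph{closed-loop representation} is a relation $u=\Theta\sX+\varphi$, where $\Theta\in L^2$ is deterministic, $\varphi\in L^2_\F$, and neither depends on $x$.
\end{definition}

\begin{definition}\label{free}
Problem (LQ) is \emph{free before} $\tau$ if the following holds. For all $t\in[0,\tau)$, $x\in\R^n$, $w\in L^2_\F(t,T;\R^m)$, and every compact set $E\subset[t,\tau)$ on which $\sD$ has rank $\min(m,n)$, there is an equilibrium $u$ for $(t,x)$ with $\sD u=\sD w$ on $E$.
\end{definition}

If $m\le n$, the last equality means $u=w$ on $E$.

Let $c$ be the vector formed by the entries of $A,B,C,D,\sA,\sB,\sC,\sD$ and the upper triangular entries of $Q,R,\sQ,\sR$. Let $p$ be its length, and put $d=8n^2$. Our genericity hypothesis is the following.

\medskip\noindent{\bf (H2)} The function $c$ is real analytic on $[0,T]$, and the $p(d+1)$ components of $c,\dot c,\dots,c^{(d)}$ are algebraically independent over $\Q$.

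\begin{remark}\label{generic}
Let $c_0$ be any analytic function. Then $c_0+q$ satisfies (H2) for Lebesgue almost every $\R^p$-valued polynomial $q$ of degree at most $d$. Indeed, the $d$-jet of $c_0+q$ at $0$ is a bijective affine function of $q$, and almost every point of a Euclidean space has algebraically independent coordinates. Hypothesis (H2) does not restrict $G,\wt G,\gamma_1,\gamma_2,b,\sigma$. It implies that $\sD$ has full rank outside a finite set.
\end{remark}

Define $\hP$, $\Gamma$, $H$ and $L$ by
\begin{gather*}
\dot{\hP}+\hP A+A^\top\hP+C^\top\hP C+Q=0,\quad\hP(T)=G;\qquad\dot\Gamma+\sA^\top\Gamma=0,\quad\Gamma(T)=\gamma_1I;\\
H=Q-\hP\wt A-C^\top\hP\wt C,\qquad L=-\hP\wt B-C^\top\hP\wt D .
\end{gather*}

\begin{proposition}[{\cite[Theorem 3.1]{Wang}}]\label{char}
A control $u$ is an equilibrium for $(t,x)$ if and only if the following system has a square integrable adapted solution on $[t,T]$ with $X(t)=x$:
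\begin{equation}\label{fb}
\left\{\begin{aligned}
&dX=(\sA X+\sB u+b)ds+(\sC X+\sD u+\sigma)dW,\\
&dY_1=-(A^\top Y_1+C^\top Z_1+HX+Lu)ds+Z_1dW,\\
&dY_2=-(\sA^\top Y_2+\sC^\top Z_1+\sQ X)ds+Z_2dW,\\
&\sR u+\sB^\top(Y_2+\Gamma X)+\sD^\top Z_1=0,\\
&Y_1(T)=GX(T)+\gamma_2,\qquad Y_2(T)=\sG X(T)+\gamma_2 .
\end{aligned}\right.
\end{equation}
\end{proposition}

In the notation of \cite{Wang}, one has $\hP=-\mathcal P_1$, $\Gamma=-\gamma_1Y_0$, $Y_1=-(\mathcal P_1\mathcal X+\mathcal P_4)$, $Z_1=-\mathcal N$ and $Y_2(s)=-\mathcal M(s,s)$. It\^o's formula turns the equations for $\mathcal P_1,\dots,\mathcal P_4$ into \eqref{fb}. The second-order condition $\sR+\sD^\top\hP\sD\ge0$ of that theorem holds strictly, because $\hP\ge0$. The theorem is stated there for $t=0$, and its proof applies to any initial time. From now on, $X$ denotes the process $\sX$.

The Riccati system associated with \eqref{fb} is
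\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+P(\sA+\sB\Theta)+A^\top P+C^\top P(\sC+\sD\Theta)+H+L\Theta=0,\\
&\dot\Pi+\Pi(\sA+\sB\Theta)+\sA^\top\Pi+\sC^\top P(\sC+\sD\Theta)+\sQ=0,\\
&K\Theta+S=0,\qquad K:=\sR+\sD^\top P\sD,\quad S:=\sB^\top(\Pi+\Gamma)+\sD^\top P\sC .
\end{aligned}\right.
\end{equation}
A \emph{solution} on an interval has $P,\Pi$ absolutely continuous and $\Theta\in L^2$. No terminal condition is imposed unless stated. The solution is \emph{regular} if $K$ is invertible throughout the interval. Its \emph{graph} at time $s$ is $\{(x,P(s)x,\Pi(s)x):x\in\R^n\}$. The coefficients of $\Theta$ in the first two equations are
\[
\beta_1=P\sB+C^\top P\sD+L,\qquad\beta_2=\Pi\sB+\sC^\top P\sD .
\]

\section{A trichotomy for equilibrium controls}

\subsection{The subspace of extendable values}

Set $b=\sigma=\gamma_2=0$ in \eqref{fb} and eliminate $u$ by the fourth line. With $\xi=(X,Y_1,Y_2)\in\R^{3n}$ and $Z=(Z_1,Z_2)\in\R^{2n}$, the first three lines become
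\begin{equation}\label{sys}
d\xi=(\bA\xi+\bB Z)ds+(\bC\xi+\bD Z)dW .
\end{equation}
The coefficients are continuous, and they are analytic under (H2). The matrix $\bD$ is injective, since its last $2n$ rows form the identity.

A \emph{trajectory} is a square integrable adapted solution $(\xi,Z)$ of \eqref{sys}. It is \emph{complete} if it is defined up to $T$ and satisfies $Y_1(T)=GX(T)$, $Y_2(T)=\sG X(T)$. The difference of two solutions of \eqref{fb} is a complete trajectory. Define the linear subspace
\[
\Lambda(t)=\{a\in\R^{3n}:\ \xi(t)=a\text{ for some complete trajectory on }[t,T]\},
\]
and let $\pi$ be the projection onto the first $n$ coordinates.

\begin{lemma}\label{extend}
{\rm(i)} A random vector in $L^2_{\cF_t}$ is the initial value of a complete trajectory on $[t,T]$ if and only if it lies in $\Lambda(t)$ a.s. Hence a trajectory on $[t,t']$ extends to a complete one if and only if $\xi(t')\in\Lambda(t')$ a.s.

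{\rm(ii)} If $\Lambda(t')=\R^{3n}$, then $\Lambda(t)=\R^{3n}$ for all $t\le t'$. If also some initial pair with initial time at most $t'$ has an equilibrium, then Problem (LQ) is free before $t'$.
\end{lemma}

\begin{proof}
(i) Let $\mathcal G$ be generated by the increments of $W$ after $t$. Let $(\xi,Z)$ be complete, and let $\alpha$ be bounded and $\cF_t$-measurable. Since the coefficients are deterministic, $\E[\alpha(\xi,Z)|\mathcal G]$ is a complete trajectory starting at $\E[\alpha\xi(t)]$. Thus $\E[\alpha\xi(t)]\in\Lambda(t)$ for all $\alpha$, so $\xi(t)\in\Lambda(t)$ a.s.

Taking $\alpha=1$, we see that each point of $\Lambda(t)$ starts a complete trajectory independent of $\cF_t$. The converse follows by combining such trajectories, for a basis of $\Lambda(t)$, with coefficients in $L^2_{\cF_t}$.

(ii) The first claim follows from (i). Let $\xi^0$ be the solution of \eqref{fb} belonging to the given equilibrium, and take $t,x,w,E$ as in Definition \ref{free}. The matrix $\Sigma=\sD\sR^{-1}\sD^\top$ has the same range as $\sD$, and its pseudo-inverse $\Sigma^\dagger$ is bounded on $E$. Solve the first four lines of \eqref{fb} forward on $[t,t']$, starting from $(x,0,0)$, with
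\[
Z_1=-1_E\,\Sigma^\dagger\sD\big[w+\sR^{-1}\sB^\top(Y_2+\Gamma X)\big],\qquad Z_2=0 .
\]
This is a linear SDE with bounded coefficients, and it gives $\sD u=\sD w$ on $E$. On $[t',T]$, continue with $\xi^0$ plus a complete trajectory starting at $\xi(t')-\xi^0(t')$. The result solves \eqref{fb}.
\end{proof}

A \emph{frame} on an interval is a deterministic triple $(\Xi,V,\kappa)$, where $\Xi$ is an absolutely continuous $3n\times k$ matrix of rank $k$, the matrices $V,\kappa$ are square integrable, and
\begin{equation}\label{frame}
\dot\Xi=\bA\Xi+\bB V,\qquad\bC\Xi+\bD V=\Xi\kappa .
\end{equation}

\begin{lemma}\label{frames}
{\rm(i)} If a frame on $[t_0,t_1]$ satisfies $\ran\Xi(t_1)\subset\Lambda(t_1)$, then $\ran\Xi(s)\subset\Lambda(s)$ on $[t_0,t_1]$.

{\rm(ii)} Let $t<T$. For $s\ge t$ close to $t$, one has $\dim\Lambda(s)\ge\dim\Lambda(t)$ and $\dim\pi\Lambda(s)\ge\dim\pi\Lambda(t)$. If $\dim\Lambda$ is constant on a right neighbourhood of $t$, then $\Lambda$ is spanned by a frame on some interval $[t,t']$.
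\end{lemma}

\begin{proof}
(i) If $d\mu=\kappa\mu\,dW$, then $(\Xi\mu,V\mu)$ is a trajectory. Apply Lemma \ref{extend}(i).

(ii) Take complete trajectories $(\xi^i,Z^i)$ starting from a basis of $\Lambda(t)$. Let $\Xi$ and $V$ have columns $\E\xi^i$ and $\E Z^i$. Then $\dot\Xi=\bA\Xi+\bB V$ and $\ran\Xi(s)\subset\Lambda(s)$. The inequalities follow from the continuity of $\Xi$.

If the dimension is constant, then $\ran\Xi=\Lambda$ near $t$. The orthogonal projection $\nu$ onto $\Lambda^\perp$ is then absolutely continuous, and $\nu\xi^i\equiv0$. Hence the diffusion coefficient $\nu(\bC\xi^i+\bD Z^i)$ vanishes. Taking expectations gives \eqref{frame} with $\kappa=(\Xi^\top\Xi)^{-1}\Xi^\top(\bC\Xi+\bD V)$.
\end{proof}

Solutions of \eqref{ric} correspond to frames with $k=n$ and $\pi\Xi$ invertible. Given such a frame, write its blocks as $\Xi=(\bar X,P\bar X,\Pi\bar X)$ and $V=(V_1,V_2)$, and put
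\[
\Theta=-\sR^{-1}[\sB^\top(\Pi+\Gamma)+\sD^\top V_1\bar X^{-1}].
\]
Then \eqref{frame} says that $\dot{\bar X}=(\sA+\sB\Theta)\bar X$, $\bar X\kappa=(\sC+\sD\Theta)\bar X$, $V=(P\bar X\kappa,\Pi\bar X\kappa)$, and that \eqref{ric} holds. The same formulas turn a solution of \eqref{ric} into a frame.

Given a solution of \eqref{ric} and a trajectory, put
\[
\eta=(Y_1-PX,\ Y_2-\Pi X),\qquad v=u-\Theta X,
\]
and let $\zeta$ be the diffusion coefficient of $\eta$. By It\^o's formula,
\begin{equation}\label{dev}
\left\{\begin{aligned}
&d\eta_1=-(A^\top\eta_1+C^\top\zeta_1+\beta_1v)ds+\zeta_1dW,\\
&d\eta_2=-(\sA^\top\eta_2+\sC^\top\zeta_1+\beta_2v)ds+\zeta_2dW,\\
&Kv+\sB^\top\eta_2+\sD^\top\zeta_1=0 .
\end{aligned}\right.
\end{equation}
If the solution is regular, we can eliminate $v$ and obtain
\begin{equation}\label{bsde}
d\eta=-(\bM\eta+\bN\zeta)ds+\zeta dW,
\end{equation}
where
\[
\bM=\begin{pmatrix}A^\top&-\beta_1K^{-1}\sB^\top\\0&\sA^\top-\beta_2K^{-1}\sB^\top\end{pmatrix},\qquad
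\bN=\begin{pmatrix}C^\top-\beta_1K^{-1}\sD^\top&0\\ \sC^\top-\beta_2K^{-1}\sD^\top&0\end{pmatrix}.
\]
Conversely, a solution of \eqref{bsde} and an initial value for $X$ determine a trajectory.

A \emph{reduction} of a regular solution is a $2n\times j$ matrix function $U$ of rank $j$, with $0<j<2n$, such that
\[
\dot U=-\bM U,\qquad\ran(\bN U)\subset\ran U .
\]
Put $\Lambda_0(s)=\{\eta\in\R^{2n}:(0,\eta)\in\Lambda(s)\}$.

\begin{lemma}\label{regular}
Consider a regular solution on $[t_0,t_1]$ whose graph at $t_1$ lies in $\Lambda(t_1)$. On this interval, $\Lambda$ is the direct sum of the graph and $\{0\}\times\Lambda_0$, and $\dim\Lambda_0$ is nonincreasing. Moreover:

{\rm(i)} If $\Lambda_0(t_1)=0$, then $\Lambda_0\equiv0$, and complete trajectories satisfy $u=\Theta X$ on $[t_0,t_1]$.

{\rm(ii)} If $\dim\Lambda_0\equiv j$ with $0<j<2n$, then the solution has a reduction.
\end{lemma}

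\begin{proof}
The decomposition follows from Lemma \ref{frames}(i). Assertion (i) follows from uniqueness for the BSDE \eqref{bsde} with $\eta(t_1)=0$.

For $\lambda\in\{0,1\}$, let $\dot U_\lambda=-(\bM+\lambda\bN)U_\lambda$, where the columns of $U_\lambda(t_1)$ form a basis of $\Lambda_0(t_1)$. If $d\mu=\lambda\mu\,dW$, then $(\eta,\zeta)=(U_\lambda\mu,\lambda U_\lambda\mu)$ solves \eqref{bsde}. Hence $\ran U_\lambda(s)\subset\Lambda_0(s)$. The same argument applies with any smaller $t_1$, which gives the monotonicity.

In case (ii), both inclusions are equalities, so $U_1=U_0O$ with $O$ invertible. Differentiating gives $\bN U_0=-U_0\dot OO^{-1}$. Thus $U_0$ is a reduction.
\end{proof}

\subsection{Some lemmas on analytic coefficients}

\begin{lemma}\label{analytic}
Let $F(s,z,\omega)$ and $F_0(s,z,\omega)$ be analytic in $(s,z)$ and affine in $\omega$. Suppose that $z(\cdot)$ is absolutely continuous, and that
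\begin{equation}\label{dae}
\dot z=F(s,z,\omega),\qquad F_0(s,z,\omega)=0
\end{equation}
holds for some $\omega=\omega(s)$ at all points of a set $E$ of positive measure. Then, near some $s_1\in E$, system \eqref{dae} has an analytic solution $(\wt z,\wt\omega)$ with $\wt z(s_1)=z(s_1)$.
\end{lemma}

\begin{proof}
Consider connected analytic submanifolds $\cV$ of the $(s,z)$-space for which $E_\cV=\{s\in E:(s,z(s))\in\cV\}$ has positive measure. Choose one of least dimension. After shrinking it, we may assume that it is defined by $\psi=0$ for an analytic submersion $\psi$.

Let $h\not\equiv0$ be analytic on $\cV$. In a chart, at each zero of $h$, some partial derivative of $h$ of order $\ge0$ vanishes and has nonzero gradient. So the zeros of $h$ are covered by countably many analytic submanifolds of lower dimension. By minimality, $h(s,z(s))\ne0$ for a.e.\ $s\in E_\cV$.

At a.e.\ $s\in E_\cV$, the vector $\omega(s)$ solves the affine system
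\[
F_0=0,\qquad\psi_s+\psi_zF=0 .
\]
Apply the previous paragraph to minors. At a.e.\ such point, the matrix and the augmented matrix of this system both attain their maximal ranks over $\cV$. These ranks agree, because the system is solvable at the point. Hence the system has an analytic solution $\omega(s,z)$ on $\cV$ near the point. The field $(1,F(s,z,\omega(s,z)))$ is tangent to $\cV$, and its integral curve through the point is the required solution.
\end{proof}

\begin{lemma}\label{under}
A first-order homogeneous linear differential system with analytic coefficients, and with more unknowns than equations, has a nonzero smooth solution with compact support in any given open interval.
\end{lemma}

\begin{proof}
Write the system as $\mathcal Ly=0$, with $a$ equations and $a'>a$ unknowns. Put $\partial=d/ds$. For a scalar function $\phi$, try $y=\sum_{i=0}^a\partial^i(e_i\phi)$. By the Leibniz rule, there are analytic matrices $M_{ji}$, depending only on $\mathcal L$, such that
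\[
\mathcal Ly=\sum_{j=0}^{a+1}\partial^j\Big(\phi\sum_{i=0}^aM_{ji}e_i\Big).
\]
The conditions $\sum_iM_{ji}e_i=0$ are $a(a+2)$ linear equations in $a'(a+1)>a(a+2)$ unknowns. They have a nonzero analytic solution on a subinterval. The differential operator $\phi\mapsto y$ is then nonzero, so some test function $\phi$ gives $y\ne0$.
\end{proof}

The fields below are subfields of the field of real meromorphic functions on an interval.

\begin{lemma}\label{count}
Assume (H2). Let $z$ and $\omega$ be finite families of analytic functions on a subinterval. Suppose that $z$ has at most $d$ members, $\omega$ contains the components of $c$, and the components of $\dot z$ lie in $\Q(z,\omega)$. Then $\Q(z,\omega)$ has transcendence degree at least $p$ over $\Q(z)$.
\end{lemma}

\begin{proof}
Let $\omega_0$ be a transcendence basis, with $e$ members. Let $\mathbb K_j$ consist of the meromorphic functions that are algebraic over $\Q(z,\omega_0,\dots,\omega_0^{(j)})$. Differentiation maps these generators into $\mathbb K_{j+1}$. By differentiating minimal polynomials, we see that it maps all of $\mathbb K_j$ into $\mathbb K_{j+1}$. Hence $c,\dots,c^{(d)}$ have components in $\mathbb K_d$. By (H2) and analytic continuation, $p(d+1)\le d+e(d+1)$. Therefore $e\ge p$.
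\end{proof}

\begin{lemma}\label{rigid}
Assume (H2). For every solution of \eqref{ric} on a subinterval, $K$ is invertible almost everywhere. No regular solution on a subinterval has a reduction.
\end{lemma}

\begin{proof}
Suppose that $\det K=0$ on a set of positive measure. Apply Lemma \ref{analytic} to \eqref{ric}, with the extra constraint $\det K=0$. We obtain an analytic solution with $\det K\equiv0$. Put $z=(\hP,\Gamma,P,\Pi)$, and let $q\ge1$ be the corank of $K$ over the meromorphic functions. We adjoin $(c,\Theta)$ to $\Q(z)$ in three steps.

First adjoin all components of $c$ except the entries of $\sC$, and call the resulting field $\bL$. The expression $\det(\sR+\sD^\top P\sD)$ is a nonzero polynomial in the entries of $(\sR,\sD)$, and it vanishes. So this step adds at most $p-n^2-1$ to the transcendence degree.

Next, choose a $q\times m$ matrix $\ell$ over $\bL$, of rank $q$, with $\ell K=0$. Since $\ell\sD^\top P\sD=-\ell\sR$, the matrix $\ell\sD^\top P$ has rank $q$. From $K\Theta+S=0$ we get
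\[
(\ell\sD^\top P)\sC=-\ell\sB^\top(\Pi+\Gamma).
\]
So adjoining $\sC$ adds at most $n^2-qn$.

Finally, $K\Theta=-S$ shows that adjoining $\Theta$ adds at most $qn$. The total is at most $p-1$, which contradicts Lemma \ref{count}.

Now suppose that a regular solution has a reduction $U$, with $n\times j$ blocks $U^1,U^2$. All these functions are analytic. The family $z=(\hP,\Gamma,P,\Pi,U)$ has at most $8n^2$ members, and the components of $\dot z$ lie in $\Q(z,c)$. By Lemma \ref{count}, the components of $c$ are algebraically independent over $\Q(z)$. Consequently, every polynomial relation for $c$ over $\Q(z)$ remains true when arbitrary values are substituted for $c$.

Choose a nonzero row $\ell=(\ell_1,\ell_2)$ over $\Q(z)$ with $\ell U=0$. Then $\ell\bN U=0$. Multiply this by $\det K$ and substitute $\sD=0$, $\sR=I$. We get
\[
(\ell_1C^\top+\ell_2\sC^\top)U^1=0\quad\text{for all }C,\sC .
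\]
Hence $U^1=0$. The equation for $\dot U^1$ now gives $\beta_1K^{-1}\sB^\top U^2=0$. Substituting $\sD=0$, $\sR=I$, $C=0$, we get
\[
[(P-\hP)\sB+\hP B]\sB^\top U^2=0\quad\text{for all }B,\sB .
\]
Hence $\hP=0$ or $U^2=0$. The first forces $Q=0$, contrary to (H2). The second gives $U=0$, contrary to $j>0$.
\end{proof}

\subsection{The main result}

The next proposition shows that, where every initial state can be extended, one extra dimension in $\Lambda$ forces all of them.

\begin{proposition}\label{key}
Assume (H2). If $\pi\Lambda(t)=\R^n$ and $\dim\Lambda(t)>n$, then $\Lambda(t')=\R^{3n}$ for some $t'>t$.
\end{proposition}

\begin{proof}
\emph{Step 1: an analytic frame.} Since $\dim\Lambda(T)=n$, we have $t<T$. By Lemma \ref{frames}(ii), both assumptions persist on an open interval to the right of $t$. Choose a point of this interval at which $\dim\Lambda$ takes its largest value $k>n$. By the same lemma, $\dim\Lambda\equiv k$ on a right neighbourhood of this point, and $\Lambda$ is spanned by a frame there.

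Apply Lemma \ref{analytic} to \eqref{frame}. We obtain an analytic frame $(\Xi,V,\kappa)$ that spans $\Lambda(s_1)$ at an interior point $s_1$. By Lemma \ref{frames}(i), it spans $\Lambda$ on a left neighbourhood of $s_1$. We work on this interval and shrink it when necessary. Suppose, for a contradiction, that $k<3n$.

\emph{Step 2: many controls preserve $\Lambda$.} Choose an analytic $(3n-k)\times3n$ matrix $\nu$ with kernel $\Lambda$, and an analytic matrix $\bF$ with $\bF\Xi=V$. By \eqref{frame}, the matrices $\dot\nu+\nu(\bA+\bB\bF)$ and $\nu(\bC+\bD\bF)$ annihilate $\Xi$. So they equal $\bar A\nu$ and $\bar C\nu$, with $\bar A,\bar C$ analytic. For $Z=\bF\xi+w$, the process $y=\nu\xi$ therefore solves
\begin{equation}\label{quot}
dy=(\bar Ay+\nu\bB w)ds+(\bar Cy+\nu\bD w)dW .
\end{equation}
We may assume that the map $w\mapsto(\nu\bB w,\nu\bD w)$ has constant rank $e$. We claim that $e\le3n-k$.

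Suppose not, and restrict $w$ to an analytic complement of the kernel of this map. The deterministic system
\[
\dot y=\bar Ay+\nu\bB w,\qquad\bar Cy+\nu\bD w=0
\]
then has $2(3n-k)$ equations and $3n-k+e$ unknowns. By Lemma \ref{under}, it has a nonzero compactly supported solution. Here $y\not\equiv0$, since otherwise $w\equiv0$ as well. Take $s$ with $y(s)\ne0$, and start \eqref{sys} from a point with $\nu\xi(s)=y(s)$, using $Z=\bF\xi+w$. Uniqueness for \eqref{quot} gives $\nu\xi=y$, so $\xi$ lies in $\Lambda$ at a later time. Lemma \ref{extend}(i) gives $\xi(s)\in\Lambda(s)$, which contradicts $y(s)\ne0$. This proves the claim.

The kernel thus has dimension at least $2n-(3n-k)=k-n$. Hence there is an analytic injective $2n\times(k-n)$ matrix $\bE$ with
\[
\bB\bE=\Xi\alpha,\qquad\bD\bE=\Xi\delta
\]
for some analytic $\alpha,\delta$. The $k\times(k-n)$ matrix $\delta$ is injective, because $\bD$ is.

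\emph{Step 3: a Riccati solution inside $\Lambda$.} At some time, choose a $k\times n$ matrix $\Phi$ such that $[\Phi,\delta]$ and $\pi\Xi\Phi$ are both invertible. This is possible because each condition holds on a dense open set of matrices. Near this point, the equation
\[
\kappa\Phi+\delta h=\Phi\kappa_1
\]
determines $(h,\kappa_1)$ as analytic functions of $(s,\Phi)$. Solve $\dot\Phi=\alpha h$ locally. Then $(\Xi\Phi,\ V\Phi+\bE h,\ \kappa_1)$ satisfies \eqref{frame}.

This frame gives an analytic solution of \eqref{ric} whose graph lies in $\Lambda$. By Lemma \ref{rigid}, the solution is regular on a subinterval. There $\dim\Lambda_0\equiv k-n$, and $0<k-n<2n$. Lemma \ref{regular}(ii) yields a reduction, which contradicts Lemma \ref{rigid}. Hence $k=3n$.
\end{proof}

\begin{theorem}\label{main}
Suppose that (H1) and (H2) hold.

{\rm(I)} For each $t\in[0,T)$, exactly one of the following is true.
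\begin{itemize}
\item[\rm(a)] The set of $x$ for which $(t,x)$ has an equilibrium is empty or a proper affine subspace of $\R^n$.
\item[\rm(b)] Every pair $(t,x)$ has an equilibrium, and there is $t'>t$ such that all these equilibria obey one closed-loop representation on $[t,t']$. In particular, any two equilibria for $(t,x)$ coincide on $[t,t']$.
\item[\rm(c)] Problem (LQ) is free before some $t'>t$.
\end{itemize}

{\rm(II)} Suppose that every initial pair has an equilibrium. Then there is $\tau\in[0,T)$ such that, for $t\ge\tau$, alternative {\rm(b)} holds and the equilibrium for $(t,x)$ is unique on all of $[t,T]$. If $\tau>0$, then Problem (LQ) is free before $\tau$.
\end{theorem}

\begin{proof}
(I) The alternatives are mutually exclusive, because $\sD$ has full rank outside a finite set. By Proposition \ref{char}, the set in (a) is empty or affine. Suppose that (a) fails. Then every $(t,x)$ has an equilibrium, and taking differences gives $\pi\Lambda(t)=\R^n$. By Lemma \ref{frames}(ii), $\pi\Lambda=\R^n$ on some interval $[t,t']$.

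If $\dim\Lambda(s)>n$ for some $s\in[t,t']$, then (c) follows from Proposition \ref{key} and Lemma \ref{extend}(ii).

Otherwise $\dim\Lambda\equiv n$ on $[t,t']$. After decreasing $t'$, Lemma \ref{frames}(ii) shows that $\Lambda$ is the graph of a solution of \eqref{ric}. Along any complete trajectory, we then have $\eta\equiv0$ on $[t,t']$, hence $\zeta=0$, and \eqref{dev} gives $Kv=0$. By Lemma \ref{rigid},
\begin{equation}\label{local}
u=\Theta X\quad\text{on }[t,t']\quad\text{for every complete trajectory on }[t,T].
\end{equation}
Let $(X^0,u^0)$ be an equilibrium pair for $(t,0)$. Then (b) holds with $\varphi=u^0-\Theta X^0$.

(II) Now $\pi\Lambda\equiv\R^n$. Put $\tau=\sup\{s:\Lambda(s)=\R^{3n}\}$, with $\sup\emptyset=0$. Since $\sR(T)+\sD(T)^\top G\sD(T)>0$, system \eqref{ric} has a regular solution near $T$ with $(P,\Pi)(T)=(G,\sG)$. By Lemma \ref{regular}(i), $\tau<T$. By Lemma \ref{extend}(ii), the problem is free before $\tau$.

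For $t\ge\tau$, Proposition \ref{key} gives $\dim\Lambda(t)=n$. So (b) and \eqref{local} hold at every $t\in[\tau,T)$. Take the difference $(X,u)$ of two equilibrium pairs for $(t,x)$, and let $s^*$ be the largest time such that $u=0$ a.e.\ on $[t,s^*]$. Then $X(s^*)=0$. If $s^*<T$, then \eqref{local} at $s^*$ gives $u=0$ on a longer interval. Hence $s^*=T$.
\end{proof}

\begin{remark}
Suppose, as in \cite[Section 4]{Wang}, that an equilibrium with a closed-loop representation exists on $[0,T]$. The closed-loop fundamental matrix is invertible, so $\pi\Lambda\equiv\R^n$. Adding complete trajectories to the given equilibrium shows that every initial pair has an equilibrium. Thus (II) applies. For generic coefficients, dropping the definiteness of $K$ therefore leaves only two possibilities: uniqueness for all initial pairs, or freedom before some $\tau>0$.
\end{remark}

\begin{remark}
Theorem \ref{main} also holds within the class $\wt A=\wt B=\wt C=\wt D=0$, if $\sA,\sB,\sC,\sD$ are omitted from $c$ in (H2). Only the proof that there is no reduction has to be changed.

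If $U^1=0$, the substitution $D=0$, $\sR=I$ gives $PBB^\top U^2=0$ for all $B$. So $P=0$ or $U^2=0$, and $P=0$ forces $Q=0$. Both are impossible.

If $U^1\ne0$, consider the identity $\ell\bN U=0$. Setting $D=0$ gives $\ell_2=-\ell_1$, and then varying $B$ gives $\ell_1(\Pi-P)=0$. By linearity, both relations hold for every row annihilating $U$. Choose such a row $\ell\ne0$ with $\dot\ell=\ell\bM$. Then $\dot\ell_1=\ell_1A^\top$, and \eqref{ric} gives $0=\frac d{ds}[\ell_1(\Pi-P)]=-\ell_1\wt Q$. Since $\det\wt Q\not\equiv0$, we get $\ell=0$, a contradiction.
\end{remark}

\section{Robustness of the three alternatives}

In this section $T>1/2$. Let $\mathfrak D$ be the set of data satisfying (H1) for which $Q,\sQ,G,\sG>0$, the terms $b,\sigma$ are deterministic, and all functions are $C^1$. It carries the $C^1$ topology. Let $\mathfrak D_0$ be the subset on which $b=\sigma=\gamma_2=0$.

Let $\mathsf e$ denote a matrix of the appropriate size whose only nonzero entry is a $1$ in position $(1,1)$. For $g\ge0$, define the constant data $\mathsf d_g\in\mathfrak D_0$ by
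\[
\begin{gathered}
A=-3I,\quad B=6\mathsf e,\quad C=0,\quad D=\mathsf e,\quad Q=6I,\quad R=I,\quad G=I,\quad\gamma_1=-g,\\
\sA=0,\quad\sB=\sD=\mathsf e,\quad\sC=I+2\mathsf e,\quad\sQ=(11+2g)I,\quad\sR=I,\quad\sG=(1+g)I .
\end{gathered}
\]
For $n=m=1$ and $g=0$, this is \eqref{example}.

We use the reversed time $r=T-s$, and a prime denotes $d/dr$. To treat $b,\sigma,\gamma_2$, we supplement \eqref{ric} and $(P,\Pi)|_{r=0}=(G,\sG)$ by
\begin{equation}\label{aff}
\left\{\begin{aligned}
&y_1'=A^\top y_1+\beta_1\varphi+Pb+C^\top P\sigma,\qquad y_2'=\sA^\top y_2+\beta_2\varphi+\Pi b+\sC^\top P\sigma,\\
&K\varphi+\sB^\top y_2+\sD^\top P\sigma=0,\qquad y_1|_{r=0}=y_2|_{r=0}=\gamma_2 .
\end{aligned}\right.
\end{equation}
If $(\Theta,\varphi)$ is bounded, then $u=\Theta X+\varphi$, $Y_1=PX+y_1$, $Y_2=\Pi X+y_2$ solve \eqref{fb}.

For $\mathsf d_g$ we have $\hP=I$, $\Gamma=-gI$, $H=3I$ and $L=5\mathsf e$. The system has a solution with $P,\Pi$ diagonal, $y_1=y_2=0$, $\varphi=0$ and $\Theta=\theta\mathsf e$. The quantities $\sk=K_{11}=1+P_{11}$ and $\sS=S_{11}=\Pi_{11}-g+3P_{11}$ satisfy
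\begin{equation}\label{plane}
\sk'=6-3\sk+(\sk+4)\theta,\qquad\sS'=20+2g+(\sS+g+3\sk+12)\theta,\qquad\sk\theta+\sS=0,
\end{equation}
with $(\sk,\sS)|_{r=0}=(2,4)$. The other diagonal entries solve linear equations. System \eqref{plane} has the explicit solution
\begin{equation}\label{explicit}
\theta\equiv-2,\qquad\sS=2\sk,\qquad\sk(r)=\tfrac25(6e^{-5r}-1).
\end{equation}
Thus $K$ becomes singular at $r_0=\frac15\ln6<0.4$, where $\sk'=-2$, while the gain stays bounded. The next lemma shows that this passage persists under perturbation.

\begin{lemma}\label{node}
Let $g\ge0$. There are $h>0$, with $r_2:=r_0+3h<1/2$, and an open neighbourhood $\cO$ of $\mathsf d_g$ in $\mathfrak D_0$ with the properties below. If $g>2$, then $\cO$ can be taken open in $\mathfrak D$.

For all data in $\cO$, there are $r_1\in(r_0-h,r_0+2h)$ and a continuum of solutions of \eqref{ric}, \eqref{aff} on $0\le r\le r_2$ with bounded $(\Theta,\varphi)$, such that:
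\begin{itemize}
\item[\rm(i)] they are regular for $r\ne r_1$, they coincide for $r<r_1$, and their graphs are pairwise different at each $r>r_1$;
\item[\rm(ii)] $P,\Pi,K^{-1}$ are bounded on $[r_0+\frac52h,r_2]$, uniformly over $\cO$;
\item[\rm(iii)] if $n=m=1$, none of them has a reduction on a subinterval of $(r_1,r_2]$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the equation for the gain.} Put $z=(\hP,\Gamma,P,\Pi,y_1,y_2)$, and let $\theta$ be the first row of $(\Theta,\varphi)$. When working in $\mathfrak D_0$, omit $y_1,y_2,\varphi$.

For $\mathsf d_g$, the lower right $(m-1)\times(m-1)$ block of $K$ is the identity. So, for nearby data and bounded $z$, the last $m-1$ rows of the algebraic equations give the other rows of $(\Theta,\varphi)$ as affine functions of $\theta$. The system becomes
\begin{equation}\label{reduced}
z'=f(r,z,\theta),\qquad\sk(r,z)\theta+\sS(r,z)=0 .
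\end{equation}
Here $f$ is affine in $\theta$, and the scalar $\sk$ is the Schur complement of that block. In particular, $K$ is invertible exactly when $\sk\ne0$. Define
\[
\chi=\sk_r+\sk_zf,\qquad\Psi=\chi\theta+\sS_r+\sS_zf .
\]
Along $z'=f$, we have $\sk'=\chi$ and $(\sk\theta+\sS)'=\sk\theta'+\Psi$. The functions $f,\chi,\Psi$ are smooth in $(z,\theta)$, and they are jointly continuous in $(r,z,\theta)$ and the data.

Let $(z_0,\theta_0)$ be the value of the explicit solution at $r_0$. For $\mathsf d_g$, we have $\chi=-2$ and $\Psi=0$ at $(r_0,z_0,\theta_0)$. Moreover, $\sk=1+P_{11}$, and $\sS$ is the first row of $(\Pi+\Gamma+P\sC,\ y_2)$. Hence $\Psi$ is the first row of
\[
\big(\Pi'+P'(\sC+\sD\Theta),\ \ y_2'+P'\sD\varphi\big).
\]
At the point considered, $\beta_1=4\mathsf e$, $\beta_2=g\mathsf e$, $\sC+\sD\Theta=I$, $\varphi=0$ and $P_{11}'=-2$. The derivative of $\Psi$ in $\theta$ is therefore
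\[
\Psi_\theta=\operatorname{diag}\big((g+4-2)I_n,\ g-2\big),
\]
where the last entry is absent in $\mathfrak D_0$. This matrix is positive definite in both cases of the lemma.

Consequently, we can choose a small closed ball $\cB$ centred at $\theta_0$, then $\rho<1/10$, $M\ge1$ and $\cO$, with the following property. For data in $\cO$, $|r-r_0|\le\rho$ and $|z-z_0|\le\rho$,
\begin{equation}\label{trap}
|f|\le M\ \text{ and }\ -3<\chi<-1\ \text{ on }\cB,\qquad\langle\Psi,\theta-\theta_0\rangle>0\ \text{ on }\partial\cB .
\end{equation}
Put $h=\rho/(6M)$.

\emph{Step 2: reaching the singularity.} The explicit solution is regular on $[0,r_0-h]$. Shrink $\cO$. By continuous dependence, all data in $\cO$ then have a regular solution on this interval, and at $r_0-h$ it satisfies
\[
|z-z_0|<2Mh,\qquad0<\sk<3h,\qquad\theta\in\operatorname{int}\cB .
\]
While $\sk>0$, the equation $\sk\theta'=-\Psi$ and \eqref{trap} keep $\theta$ in $\cB$. So $\sk$ reaches zero at some $r_1<r_0+2h$. There $z$ has a limit $z_1$, and $\sS(r_1,z_1)=0$ because $\theta$ is bounded. Any $M$-Lipschitz continuation of $z$ up to $r_2$ stays within $6Mh=\rho$ of $z_0$.

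\emph{Step 3: leaving the singularity.} Fix $\vartheta\in\cB$. Consider the pairs $(z,\bar\sk)$ on $[r_1,r_2]$ that start at $(z_1,0)$, with $z$ being $M$-Lipschitz and $\bar\sk$ Lipschitz with slope in $[-3,-1]$. They form a compact convex set of continuous functions. Given such a pair, solve
\[
\bar\sk\theta'=-\Psi(r,z,\theta),\qquad\theta(r_2)=\vartheta
\]
for decreasing $r$. Since $\bar\sk<0$, condition \eqref{trap} keeps $\theta$ in $\cB$ on $(r_1,r_2]$. The map
\[
(z,\bar\sk)\mapsto\Big(z_1+\int_{r_1}^rf,\ \int_{r_1}^r\chi\Big)
\]
sends the set into itself. It is continuous, by continuous dependence and dominated convergence. So it has a fixed point by Schauder's theorem.

At a fixed point, $z'=f$ and $\bar\sk=\sk(r,z)$. The function $\sk\theta+\sS$ is constant and tends to $0$ at $r_1$. Thus we have continued the solution of \eqref{reduced} up to $r_2$.

Now let $\vartheta$ run through points with different first entries. Since $\Theta=-K^{-1}S$, the resulting pairs $(P,\Pi)$ differ at $r_2$. By uniqueness for regular solutions, they differ at every $r\in(r_1,r_2]$. This proves (i). Assertion (ii) follows from $|z-z_0|\le\rho$ and $\sk\le-(r-r_1)$.

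\emph{Step 4: the scalar case.} Let $n=m=1$, and let $(U^1,U^2)$ be a reduction. Near the singular point $\beta_1\sB\ne0$, so $U^1$ does not vanish identically. On an interval where $U^1\ne0$, put $\omega=U^2/U^1$. Invariance under $\bN$ gives
\[
\omega=\frac{\beta_2\sD-\sC K}{\beta_1\sD-CK},\qquad\text{that is,}\qquad\sD(\beta_1\omega-\beta_2)=K(C\omega-\sC).
\]
The equation $U'=\bM U$ gives
\[
\omega'=\omega\big[\sA-A+\sB(\beta_1\omega-\beta_2)/K\big]=\omega\big[\sA-A+\sB(C\omega-\sC)/\sD\big].
\]
Insert the formula for $\omega$ and use $z'=f$. The left side and the last expression become continuous functions of $(r,z,\theta)$ and the data.

For $\mathsf d_g$, the last expression is $\omega[3-3]=0$. Along \eqref{explicit}, however, $\omega=(g-\sk)/(\sk+4)$, so $\omega'=(g+4)/8\ne0$ at $r_0$. If $\cB$, $\rho$ and $\cO$ are chosen small enough in Step 1, the two sides are never equal. This proves (iii).
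\end{proof}

\begin{theorem}\label{robust}
Let $n,m\ge1$ and $T>1/2$.

{\rm(i)} Let $\cO$ be as in Lemma \ref{node}. There is an open dense subset $\cO'$ of $\cO$ on which every initial pair has an equilibrium and Problem (LQ) is free before $T-\frac12$. The set $\cO'$ contains all data in $\cO$ that satisfy (H2). If $n=m=1$, then $\cO'=\cO$.

{\rm(ii)} On a nonempty open subset of $\mathfrak D$, every initial pair has exactly one equilibrium.

{\rm(iii)} On a nonempty open subset of $\mathfrak D$, alternative {\rm(a)} holds at some initial time.
\end{theorem}

\begin{proof}
(i) The graphs of the solutions in Lemma \ref{node} lie in $\Lambda$, by Lemma \ref{frames}(i). As they are different, $\Lambda_0\ne0$ for $r\in(r_1,r_2]$. Fix one of these solutions. By Lemma \ref{regular}, $\dim\Lambda_0$ is nondecreasing in $r$ on this interval. If it were less than $2n$ at some point, it would be constant and less than $2n$ on a subinterval, and the solution would have a reduction. Hence
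\begin{equation}\label{full}
\Lambda(T-r)=\R^{3n}\quad\text{for all }r\in(r_1,r_2]
\end{equation}
whenever $n=m=1$, by Lemma \ref{node}(iii), or (H2) holds, by Lemma \ref{rigid}.

Let $\cO'$ be the interior of the set of data in $\cO$ with $\Lambda(T-r_2)=\R^{3n}$. On $\cO'$, Lemma \ref{node} gives equilibria for initial times $t\ge T-r_2$, and Lemma \ref{extend}(ii) gives freedom before $T-r_2$. By Remark \ref{generic} and polynomial approximation, data satisfying (H2) are dense. It remains to show that any such $\mathsf d\in\cO$ belongs to $\cO'$.

Suppose that $\mathsf d^i\to\mathsf d$ and $\Lambda^i(T-r_2)\ne\R^{3n}$. Divide $[r_0+\frac52h,r_2]$ into $2n$ equal closed intervals. The monotone function $\dim\Lambda_0^i$ takes values in $\{1,\dots,2n-1\}$, so it is constant on one of them. After passing to a subsequence, the interval and the constant do not depend on $i$.

Normalize the corresponding reductions to have orthonormal columns at one endpoint. By Lemma \ref{node}(ii) and the Arzel\`a--Ascoli theorem, a subsequence of the solutions and their reductions converges. The limit is a regular solution for $\mathsf d$ with a reduction, contrary to Lemma \ref{rigid}.

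(ii) If $\sB=\sD=0$, then \eqref{ric} is linear and has a regular solution on $[0,T]$ with terminal value $(G,\sG)$. This property persists for nearby data. The linear system \eqref{aff} then gives existence, and Lemma \ref{regular}(i) gives uniqueness.

(iii) Take $\mathsf d_0$ and replace $\sG$ by $21I$. Then \eqref{plane} holds with $g=0$ and initial value $(2,24)$. Change time by $dr=\sk\,d\varsigma$. As long as $0\le\sk\le2$ and $\sS\ge3$,
\[
\frac{d\sk}{d\varsigma}=\sk(6-3\sk)-(\sk+4)\sS\le-3\sS,\qquad
\frac{d\sS}{d\varsigma}=20\sk-(\sS+3\sk+12)\sS\ge-(\sS+18)\sS .
\]
Thus $\ln(\sS+18)-\sk/3$ is nondecreasing, and $\sS+18\ge42e^{-2/3}>21$. Also $\sS\le24$. Therefore $\sk$ crosses zero transversally in $\varsigma$, with $\sS>3$, at a time $r\le\int_0^2\sk\,d\sk/9=2/9$.

Since $f$ is affine in $\theta$, the system $dr/d\varsigma=\sk$, $dz/d\varsigma=\sk f(r,z,-\sS/\sk)$ extends as a $C^1$ system across $\sk=0$. So the crossing persists for nearby data. For such data, there are $t_1\in(0,T)$ and a regular solution on each $[s,T]$, $s>t_1$, with terminal value $(G,\sG)$. As $s\downarrow t_1$, the function $z$ stays bounded, $\sk\to0$, and the first entry $\sS_1$ of $\sS$ has a nonzero limit.

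Suppose that $\pi\Lambda(t_1)=\R^n$. Take $n$ complete trajectories with $X(t_1)$ running through a basis. Let $\bar X$ and $\bar u$ be the matrices of their expected states and controls. By Lemma \ref{regular}(i), $\bar u=\Theta\bar X$ on $(t_1,T]$. Since $\bar X$ is invertible near $t_1$, the gain $\Theta$ is square integrable there. Then $\dot P\in L^2$, and so $|\sk(s)|\le c_1\sqrt{s-t_1}$ for a constant $c_1$. It follows that
\[
|\Theta_{11}|=|\sS_1/\sk|\ge c_2(s-t_1)^{-1/2}
\]
near $t_1$, with $c_2>0$. This is not square integrable. Hence $\pi\Lambda(t_1)\ne\R^n$, and (a) holds at $t_1$.
\end{proof}

\begin{corollary}
In problem \eqref{example}, with any horizon $T>0$, the feedback $u=-2X$ gives an equilibrium for every initial pair $(t,x)$. It is the only equilibrium if $T-t\le\frac15\ln6$. If $t<t'<T-\frac15\ln6$, then every $w\in L^2_\F(t,t';\R)$ is the restriction of an equilibrium for $(t,x)$.
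\end{corollary}

\begin{proof}
The first claim follows from \eqref{explicit}. For the second, apply Lemma \ref{regular}(i) on $[s,T]$ for every $s>t$. The coefficients are constant, so $\Lambda(s)$ depends only on $T-s$, and the restriction $T>1/2$ is immaterial. Here $r_1=r_0$, so the last claim follows from \eqref{full} and Lemma \ref{extend}(ii).
\end{proof}

\begin{remark}
In \eqref{example}, the second-order condition holds strictly, since $\sR+\sD^\top\hP\sD=2$. There is a closed-loop representation with constant gain, and $K$ is invertible except at one time. Thus the definiteness hypothesis in \cite[Theorem 4.1]{Wang} cannot be weakened to invertibility almost everywhere.

Some genericity is also needed in Theorem \ref{main}. Take the product of \eqref{example}, for large $T$, with a classical scalar problem having $D=1$. At $t=0$, one component of the control is free and the other is unique, so none of (a), (b), (c) holds.
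\end{remark}

\section{Concluding remarks}

For generic analytic coefficients, solvability for all initial pairs leaves no middle ground between uniqueness and freedom on an initial interval. Freedom occurs on open sets of uniformly convex problems. In that regime, the open-loop equilibrium condition places no restriction on the early volatility control, and an additional selection principle is needed.

Three questions are not settled here. First, (H2) excludes constant coefficients, and we do not know whether the trichotomy holds for almost every constant $c$. Second, when only the pairs at a single initial time are known to be solvable, alternative (b) gives uniqueness on an initial interval only. Third, we have not treated several Brownian motions or random matrix coefficients.

\end{document}
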